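# Safe Agnostic Leveling Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A leveling bandit chooses doses so that a physiological variable stays near a target and never leaves a two-sided safe band. Existing guarantees need an exact response model. The practical test, however, is a comparison with a well-tuned dose calculator on a patient whom no model fits. We ask how closely a safe learner can match the best calculator in hindsight when the response to a scalar dose has bounded unmodeled variation. There is a sharp threshold at a factor of 2. Our algorithm, SALE-CV, is safe, and its total deviation from the target is at most twice that of the best affine calculator, plus $O(\sqrt{dT\log T})$ and a term polylogarithmic in $T$. For a factor $2-\eta$, the optimal additive term jumps to $\Theta(\eta^2T)$ under sub-Gaussian noise of unknown law, and to $\Theta(\eta^{5/2}\,T\log\log T/\log T)$ under Gaussian noise. Safety has a threshold of its own. Safe learning is possible when the unmodeled variation is less than half the distance from the target to the nearer limit, and impossible when it is more.

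## 1 Introduction

Many dosing problems call for holding an outcome at a prescribed level. Demirel, Ozdemir and Tekin (2021) formalize this task as the *leveling bandit*, with a linear response, a two-sided safety constraint and a known safe dose in every round. They state a regret bound of $\tilde O(d^{3/2}\sqrt T)$ for a Thompson sampling algorithm. Demirel, Celik and Tekin (2022) treat responses in a reproducing kernel Hilbert space and bound the regret of a safe algorithm for a fixed context. Brégère et al. (2019) track a moving target without a safety constraint, and Dragazis and Pacchiano (2026) study dosing with constraints on the realized cost.

Model error has mostly been studied in other problems. In reward maximization, it can be amplified by a factor $\sqrt d$ (Du et al., 2020; Lattimore et al., 2020; see Maran and Szepesvári, 2026, for kernels). The closest guarantee to ours is that of Paes Leme et al. (2022) for contextual search. They obtain total absolute error $O(C+d\log T)$ under total corruption $C$. Their learner sees the exact sign of its error and has no safety constraint, and measurement noise would be charged to $C$. Cesa-Bianchi et al. (2010) show that noise of unknown law can rule out sublinear regret in online prediction.

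The leveling guarantees above assume that the model is exact. Yet Demirel et al. (2021) run their linear algorithm on a differential-equation simulator of diabetes, and they judge it against a tuned insulin calculator. This suggests a question: *can a safe learner provably match the best-tuned calculator when the model is wrong?* The difficulty comes from the leveling loss itself. Unmodeled physiology harms the patient and sensor noise does not, but the learner observes only their sum.

> **Key Contributions**
>
> - We formulate agnostic leveling in §2 and propose SALE-CV, Safe Leveling via Calculator Voting, in §3. It uses no confidence set for the response, and its safe seeds may lie on the boundary of the band.
> - We show in §4 that it attains the factor 2 with additive term $\tilde O(\sqrt{dT})$. It attains the factor $2-\eta$ with an extra $\eta^2T$, which falls to $O(\eta^{5/2}T\log\log T/\log T)$ under Gaussian noise.
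> - We prove matching lower bounds in §5, including both exponents of $\eta$. They hold even for unsafe learners. We also locate the level of model error at which safe learning becomes impossible.

Several ingredients are borrowed. It is folklore that the mean is a 2-approximate minimizer of the absolute loss, and Bousquet et al. (2019) establish an optimal factor of 2 in density estimation. Our acquisition rule descends from probabilistic bisection (Horstein, 1963), defensive forecasting (Vovk et al., 2005) and the windowed medians of Paes Leme et al. (2022). Our dose limits move by steps in the style of Robbins and Monro (1951). Unbiased polynomial estimation and moment matching come from Lepski et al. (1999) and Cai and Low (2011), and the latter find the scale $\log\log T/\log T$ in estimating an $\ell_1$ norm. To our knowledge, the trade-off between the factor and the additive term is new, as is its attainment under a safety constraint.

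## 2 Problem Formulation

**Notation.** We write $[T]=\{1,\dots,T\}$ with $T\ge3$, and $x_+=\max\{x,0\}$. The projection onto $[-H,H]$ is $\mathrm{clip}_H$. Contexts lie in the Euclidean unit ball $\mathcal Z\subset\mathbb R^d$, and doses lie in $\mathcal A=[-1,1]$. Outcomes are measured from the target, so the safe band is $[C_1,C_2]$ with $C_1<0<C_2$. We put $\Delta=\min\{-C_1,C_2\}$.

**Observations.** In round $t$, the environment chooses a context $z_t$, a seed dose $s_t$ and a hidden offset $m_t$, all of which may depend on the past. The response curve is
$$f_t(a)=g(z_t)+ba+m_t,$$
where $g$ and $b$ are fixed and unknown. The learner sees $(z_t,s_t)$, plays $a_t\in\mathcal A$, and observes
$$o_t=y_t+\xi_t,\qquad y_t=f_t(a_t).$$
The linear leveling model with a scalar dose is the case of affine $g$ and $m_t=0$. We write $\mathbb E_t$ for expectation given the past and $(z_t,s_t,m_t,a_t)$.

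**Safety and Regret.** A learner is *$\delta$-safe* if, on every admissible instance, $C_1\le y_t\le C_2$ holds for all $t\in[T]$ with probability at least $1-\delta$. A *calculator* is a map $\pi:\mathcal Z\to\mathcal A$. For a class $\Pi$ of calculators and a factor $\alpha=2-\eta\in[1,2]$, the *$\alpha$-regret* is
$$R_T^\alpha=\sum_{t=1}^T|f_t(a_t)|-\alpha\min_{\pi\in\Pi}\sum_{t=1}^T|f_t(\pi(z_t))|.$$
If some calculator always hits the target, this is the regret of Demirel et al. (2021) for every $\alpha$. Our main example is
$$\Pi_{\rm aff}=\{z\mapsto\mathrm{clip}_1(w_0+w^{\top}z):\ \|(w_0,w)\|_2\le B\},\qquad B\ge1.$$
An instance is admissible if it meets the following assumptions, with known $\sigma,S,\epsilon$.

**Assumption 1.** For all real $x$, $\mathbb E_te^{x\xi_t}\le e^{x^2\sigma^2/2}$. We call the noise *Gaussian* if its conditional law is exactly $\mathcal N(0,\sigma^2)$.

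**Assumption 2.** The function $g$ is $S$-Lipschitz, $b>0$, $|m_t|\le\epsilon$, and $|f_t(a)|\le1$ on $\mathcal A$.

**Assumption 3.** The seed is safe: $s_t\in\mathcal A$ and $C_1\le f_t(s_t)\le C_2$.

Assumption 2 implies $b\le1$. By changing units and enlarging $S$, we take $\Delta\le1/4$ and $S\ge1$. The target need not be reachable. We assume the sign of $b$ is known because seeds may lie on the boundary of the band. Without it, every first move away from such a seed is unsafe on one of two indistinguishable instances.

**Key Challenges.** The learner observes neither its own loss $|y_t|$ nor that of any calculator. The proxy $|o_t|$ has a bias that does not decay. What can be estimated without bias is $y_t$ and, under Gaussian noise, any polynomial in $y_t$. We therefore bound the instantaneous $\alpha$-regret by such a polynomial times a quantity that the learner can make vanish on average. A second difficulty is that safety sometimes overrides the preferred dose. Under model error this may happen in a constant fraction of the rounds, so counting those rounds is not enough. We make their costs telescope.

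## 3 SALE-CV Algorithm

In §3 and §4 we assume $2\epsilon<\Delta$ and put $\gamma=(\Delta-2\epsilon)/3$. The algorithm takes a finite class $\Pi$, the factor $\alpha$, a level $\delta\in(0,1)$ and an odd integer $n$. Values $n\ge3$ are used only under Gaussian noise.

Define
$$W(x)=\frac{\sin(n\arcsin x)}{nx},\qquad \psi(y)=\frac{\int_0^yW(x)^2\,dx}{\int_0^1W(x)^2\,dx}.$$
The *score* $\psi$ is an odd increasing polynomial of degree $k=2n-1$, with $\psi(1)=1$. For $n=1$ it is the identity. Let $\tau=\max\{\tau_0,1/T\}$, where
$$\tau_0=\begin{cases}\eta^2,& n=1,\\ 7\eta^{5/2}/n,& n\ge3,\ \eta\le1/49,\\ 2/n,& n\ge3,\ \eta>1/49.\end{cases}$$
The *vote* $\phi$ is the odd function that equals $(D-\tau)_+/\psi(D)$ for $D\in(0,1]$ and is constant on $[1,\infty)$.

For $q\ge2$, let $V_q=(3+4\sigma\sqrt{qk})^k$. The remaining parameters are
$$V=V_2,\qquad H=e\,V_{2\log(VT/\gamma)},\qquad N=|\Pi|T^2,\qquad \Lambda=\log(4N/\delta),$$
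$$\lambda=\min\Big\{\frac1{2H},\sqrt{\frac{\Lambda}{V^2T}}\Big\},\qquad \kappa=\frac{\gamma^2}{3H^2\Lambda}.$$
We estimate $\psi(y_t)$ by
$$\hat\psi_t=\mathrm{clip}_H(\Psi(o_t)),\qquad \Psi(o)=\mathbb E\,\psi(o+\mathrm i\sigma Z),\quad Z\sim\mathcal N(0,1).$$
Here $\Psi$ is a real polynomial, and $\Psi(o)=o$ when $n=1$.

A *voter* is a pair $v=(\pi,\beta)$ of a calculator and a guess $\beta\in\{1/T^2,2/T^2,\dots,1\}$ for $b$. There are $N$ voters. Finally, we partition $\mathcal Z$ into $M\le(1+4S/\gamma)^d$ cells of diameter at most $\gamma/S$.

> **Algorithm 1: SALE-CV**
>
> Let $p_1$ be uniform on the voters. Give each cell $Q$ a ceiling $\overline a_Q=-2$ and a floor $\underline a_Q=2$. For $t=1,\dots,T$:
>
> 1. Observe $z_t$ and $s_t$. Let $Q$ be the cell of $z_t$.
> 2. Set $\phi_{t,v}(a)=\phi\big(\beta(a-\pi(z_t))\big)$ and $\Phi_t(a)=\sum_vp_t(v)\phi_{t,v}(a)$.
> 3. Let $a_t^\circ$ be the smallest zero of $\Phi_t$ in $\mathcal A$.
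> 4. Play the point $a_t$ of $[\min\{s_t,\underline a_Q\},\ \max\{s_t,\overline a_Q\}]$ nearest to $a_t^\circ$.
> 5. Observe $o_t$ and set $G_t=\Phi_t(a_t)\hat\psi_t$.
> 6. If $a_t<a_t^\circ$, add $\kappa G_t$ to $\overline a_Q$. If $a_t>a_t^\circ$, subtract $\kappa G_t$ from $\underline a_Q$.
> 7. Set $p_{t+1}(v)\propto p_t(v)\exp\big(\lambda\hat\psi_t\phi_{t,v}(a_t)\big)$.

**Safety Mechanism.** The window in step 4 always contains the seed, and initially contains nothing else. Hence $a_t$ lies between $s_t$ and $a_t^\circ$, and so belongs to $\mathcal A$. A ceiling moves only when the window holds the dose down. It then drifts upward if the outcome is too low and downward if it is too high. Floors behave symmetrically.

**Acquisition Strategy.** The dose $a_t^\circ$ balances the voters asking for more against those asking for less. By Lemma 1 below, $\Phi_t$ is continuous and nondecreasing, with $\Phi_t(-1)\le0\le\Phi_t(1)$. So $a_t^\circ$ exists. A voter gains weight when the observation supports the direction it asked for.

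## 4 Regret Analyses

### 4.1 Main Events

Abbreviate $\phi_{t,v}=\phi_{t,v}(a_t)$ and $\Phi_t=\Phi_t(a_t)$, and let $\Gamma=2V\sqrt{T\Lambda}+2H\Lambda$. Define
$$\begin{aligned}
E_1&=\Big\{\textstyle\sum_t\hat\psi_t(\phi_{t,v}-\Phi_t)\le\Gamma\ \text{ for all }v\Big\},\\
E_2&=\Big\{\textstyle\sum_t(\mathbb E_t\hat\psi_t-\hat\psi_t)\phi_{t,v}\le\Gamma\ \text{ for all }v\Big\},\\
E_3&=\{C_1\le y_t\le C_2\ \text{ for all }t\in[T]\}.
\end{aligned}$$

### 4.2 Main Results

**Theorem 1.** *Let Assumptions 1–3 hold with $2\epsilon<\Delta$. Suppose that $n=1$ or that the noise is Gaussian. With probability at least $1-\delta$, every dose played by SALE-CV is safe and*
$$R_T^\alpha\le\tau_0T+4V\sqrt{T\Lambda}+\frac{25MH^2\Lambda}{\gamma^2}.$$

For $\Pi_{\rm aff}$, we run the algorithm on a $1/T$-net of the parameters. The net has at most $(1+2BT)^{d+1}$ elements, and using it changes the regret by at most 3. With $n=1$, $\alpha=2$ and $\delta=1/T$, we get
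$$\sum_t|y_t|\le2\min_{\pi\in\Pi_{\rm aff}}\sum_t|f_t(\pi(z_t))|+O\big((1+\sigma)\sqrt{dT\log(BT)}\big)+O(\log^2T).$$
The constant in the last term depends on the problem parameters and is exponential in $d$. Theorem 3 shows that an exponential cost is unavoidable for fixed $\epsilon/\Delta>0$.

Let $\mathcal R_T(\alpha)$ be the smallest worst-case expected $\alpha$-regret against $\Pi_{\rm aff}$ among $(1/T)$-safe learners.

**Theorem 2.** *Fix $d,S,B$, fix $\sigma,\rho>0$, and let $0<2\epsilon<\Delta$. There are $c,C,T_0>0$ such that the following hold for all $T\ge T_0$ and all $\eta\in[0,1]$.*

*(a) Under sub-Gaussian noise of unknown law,*
$$c\big(\eta^2T+\sqrt T\big)\le\mathcal R_T(2-\eta)\le\eta^2T+C\sqrt{T\log T}.$$

*(b) Under Gaussian noise, the upper bound in (a) still holds, and*
$$c\Big(\eta^{5/2}\,\frac{T\log\log T}{\log T}+\sqrt T\Big)\le\mathcal R_T(2-\eta)\le C\Big(\eta^{5/2}\,\frac{T\log\log T}{\log T}+T^{1/2+\rho}\Big).$$

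Thus 2 is the smallest factor for which the additive term can be a power of $T$ below one.

### 4.3 Preliminary Results

The first lemma is the source of both exponents of $\eta$. It is proved in Appendix A.

**Lemma 1.** *We have $\psi(y)\ge y$ on $[0,1]$. The function $\phi$ is nondecreasing, $(1/\tau)$-Lipschitz and bounded by 1 in absolute value. For all $y\in[-1,1]$ and $D\in\mathbb R$,*
$$|y|-\alpha|y-D|\le\psi(y)\phi(D)+\tau.\tag{1}$$

The second lemma is proved in Appendix B.

**Lemma 2.** *Under the hypotheses of Theorem 1, $\mathbb E_t\hat\psi_t^2\le V^2$ and $|\mathbb E_t\hat\psi_t-\psi(y_t)|\le\gamma/T$.*

We repeatedly use $e^x\le1+x+x^2$ for $|x|\le1$.

**Proposition 1.** *Each of $E_1$ and $E_2$ has probability at least $1-\delta/4$.*

*Proof.* The choice of $\lambda$ gives $2\lambda H\le1$ and $\lambda V^2T+\Lambda/\lambda\le\Gamma$. Put
$$U_t=\frac1N\sum_v\exp\Big(\lambda\sum_{j\le t}\hat\psi_j(\phi_{j,v}-\Phi_j)\Big).$$
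Under $p_t$, the variable $\phi_{t,v}-\Phi_t$ has mean zero and variance at most 1. Hence
$$\frac{U_t}{U_{t-1}}=\sum_vp_t(v)e^{\lambda\hat\psi_t(\phi_{t,v}-\Phi_t)}\le1+\lambda^2\hat\psi_t^2.$$
Lemma 2 gives $\mathbb EU_T\le e^{\lambda^2V^2T}$. By Markov's inequality, with probability at least $1-\delta/4$, each of the $N$ exponentials in $U_T$ is at most $e^{\Lambda+\lambda^2V^2T}$. This implies $E_1$.

Now fix $v$ and let $Y_t=(\mathbb E_t\hat\psi_t-\hat\psi_t)\phi_{t,v}$. Then $|\lambda Y_t|\le1$, $\mathbb E_tY_t=0$ and $\mathbb E_tY_t^2\le V^2$. So $\mathbb E\exp(\lambda\sum_tY_t)\le e^{\lambda^2V^2T}$. Markov's inequality and a union bound over $v$ give the claim for $E_2$. ∎

**Proposition 2.** *The event $E_3$ has probability at least $1-\delta/2$.*

*Proof.* We show that $C_2$ is exceeded with probability at most $\delta/4$. The argument for $C_1$ is its mirror image.

For a cell $Q$, define $c_Q\in\mathbb R$ by $\inf_Qg-\epsilon+bc_Q=\gamma$. The function $g$ varies by at most $\gamma$ on $Q$, and $b\le1$. So whenever $z_t\in Q$,
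$$a\ge c_Q\ \Rightarrow\ f_t(a)\ge\gamma,\qquad\quad a\le c_Q+\gamma\ \Rightarrow\ f_t(a)\le3\gamma+2\epsilon=\Delta.\tag{2}$$

Call a round *$Q$-high* if it updates $\overline a_Q$ from a value of at least $c_Q$. This is determined before the noise is drawn. In such a round, $a_t\ge\overline a_Q\ge c_Q$ and $\Phi_t\in[-1,0]$. By (2) and Lemmas 1 and 2, $\mathbb E_t\hat\psi_t\ge\gamma/2$. With $\nu=\gamma/(2H^2)$,
$$\mathbb E_te^{\nu G_t}\le1-\nu|\Phi_t|\gamma/2+\nu^2|\Phi_t|H^2=1.$$
Fix a starting round $i$, and let $Q$ be the cell of $z_i$. The maximal inequality for nonnegative supermartingales shows that, except with probability $e^{-\Lambda}\le\delta/(4T)$,
$$\sum_{j=i}^tG_j\,\mathbb I\{j\text{ is }Q\text{-high}\}\le\Lambda/\nu\quad\text{for all }t\ge i.\tag{3}$$
With probability at least $1-\delta/4$, (3) holds for every $i$. We work on this event.

Let $c_Q'=\max\{c_Q,-2\}$, so that the ceiling starts at or below $c_Q'$. Suppose that it is above $c'_Q$ at some time. Consider its most recent update from a value at most $c_Q'$. That update added at most $\kappa H$, and all its later updates were $Q$-high. By (3), at all times,
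$$\overline a_Q\le c_Q'+\kappa H+\kappa\Lambda/\nu\le c_Q'+\gamma/3+2\gamma/3=c_Q'+\gamma.$$

Now consider any round with $z_t\in Q$. If $a_t\le s_t$, then $y_t\le f_t(s_t)\le C_2$. Otherwise $-1\le a_t\le\overline a_Q\le c_Q'+\gamma$. Since $\gamma<1$, this forces $c_Q'=c_Q$, and (2) gives $y_t\le\Delta\le C_2$. ∎

### 4.4 Bounding the Regret

We work on $E_1\cap E_2\cap E_3$, which has probability at least $1-\delta$. Let $\pi$ be the best calculator, and choose a voter $v=(\pi,\beta)$ with $|\beta-b|\le T^{-2}$. Put $D_t=b(a_t-\pi(z_t))$. Then
$$f_t(\pi(z_t))=y_t-D_t,\qquad |\phi(D_t)-\phi_{t,v}|\le\frac{2}{\tau T^2}\le\frac2T.$$
By (1) and Lemma 2,
$$|y_t|-\alpha|f_t(\pi(z_t))|\le\tau+\frac3T+\underbrace{(\mathbb E_t\hat\psi_t-\hat\psi_t)\phi_{t,v}+\hat\psi_t(\phi_{t,v}-\Phi_t)}_{\text{Term 1}}+\underbrace{G_t}_{\text{Term 2}}.$$

**Bounding Term 1.** On $E_1\cap E_2$, its sum over $t$ is at most $2\Gamma$.

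**Bounding Term 2.** If $a_t=a_t^\circ$, then $G_t=0$. In every other round, $\kappa G_t$ is added to a ceiling or subtracted from a floor. Hence $\kappa\sum_tG_t$ equals the net rise of all ceilings plus the net fall of all floors.

A ceiling is updated only when $\overline a_Q\le a_t<1$, so it never exceeds $1+\kappa H\le2$. Its net rise is therefore at most 4. The same bound holds for the net fall of a floor. Thus
$$\sum_tG_t\le\frac{8M}\kappa=\frac{24MH^2\Lambda}{\gamma^2}.$$

Adding the terms gives
$$R_T^\alpha\le\tau_0T+4+4V\sqrt{T\Lambda}+4H\Lambda+24MH^2\Lambda/\gamma^2.$$
Since $\gamma\le1/12$, we have $4+4H\Lambda\le H^2\Lambda/\gamma^2$. This proves Theorem 1. ∎

**Upper bounds in Theorem 2.** Take $\delta=1/T$ and the net of §4.2, so that $\Lambda=O(\log T)$. Since $R_T^\alpha\le T$, the failure event adds at most 1 to the expectation.

For (a), take $n=1$. Then $V=O(1)$ and $H=O(\sqrt{\log T})$.

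For (b), let $n$ be the largest odd integer at most $\rho\log T/(8\log\log T)$. Both $k$ and $\log(VT/\gamma)$ are $O(\log T)$. So for large $T$,
$$V\le H\le(\log T)^{4n}\le T^{\rho/2}.$$
Also $\tau_0\le2\cdot7^5\eta^{5/2}/n$ for every $\eta$. Substituting in Theorem 1 gives the bound. ∎

**Remark.** If $\sigma=0$, then $\psi(y_t)$ is observed exactly, and the proofs hold with $V=H=1$ for every $n$. Taking $n\ge T$ gives the factor 1 with additive term $\tilde O(\sqrt{dT})$. The threshold at 2 therefore needs both noise and model error.

## 5 Lower Bounds

### 5.1 Factors Below Two

The bounds in this subsection hold for all learners, safe or not, even if $g$ and $b$ are known.

Let $X_1,X_2,\dots$ be independent copies of a variable $X\in[-\epsilon,\epsilon]$, and let $h\in[0,\epsilon]$. Consider the two instances with $z_t=0$, $s_t=0$ and
$$f_t^\pm(a)=a/2\mp X_t.$$
Both satisfy Assumptions 2 and 3. Give each i.i.d. noise independent of the $X_t$. Let $\omega$ be the total variation distance between the two laws of $o_t-a_t/2$.

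**Lemma 3.** *On one of the two instances,*
$$\mathbb ER_T^\alpha\ge T\big(\mathbb E|X|-\alpha\mathbb E|X-h|\big)-T^2\omega.$$

*Proof.* The two laws of $a_t$ are within $T\omega$ in total variation, and $X_t$ is independent of $a_t$. For every $a$,
$$\mathbb E|a/2-X|+\mathbb E|a/2+X|\ge2\mathbb E|X|.$$
Integrate this against the common part of the two laws. The learner's loss per round, averaged over the instances, is then at least $(1-T\omega)\mathbb E|X|$. The constant calculator $\pm2h$ has expected loss $\mathbb E|X-h|$ per round. Since $\mathbb E|X|\le1$, the claim follows. ∎

Put $\epsilon'=\min\{\epsilon,\sigma\}$, and let $\eta\in(0,1]$.

**Noise of unknown law.** Let $h=\eta\epsilon'/4$. Let $X$ take the values $h$ and $-\epsilon'$ with odds $1:\eta/4$, so that $\mathbb EX=0$. On instance $\pm$, take $\xi_t=\pm X_t'$, where the $X_t'$ are further independent copies of $X$.

This noise is centered and lies in $[-\sigma,\sigma]$, so Assumption 1 holds by Hoeffding's lemma. The law of $X'-X$ is symmetric, so $\omega=0$. Moreover,
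$$\mathbb E|X|-\alpha\mathbb E|X-h|=\frac{2h-(2-\eta)(1+\eta/4)h}{1+\eta/4}\ge\frac{2\eta h}5.$$
Lemma 3 gives
$$\mathbb ER_T^\alpha\ge\epsilon'\eta^2T/10.\tag{4}$$

**Gaussian noise.** Now the skew of $X$ must be hidden from many moments. The following lemma is proved in Appendix C.

**Lemma 4.** *For every odd $n\ge3$, there are $h\in(0,1)$ and a variable $X\in[-1,1]$ whose odd moments up to order $n$ vanish, such that*
$$\mathbb E|X|-\alpha\mathbb E|X-h|\ge\frac{\eta^{5/2}}{100n}.$$

Multiply this $X$ and $h$ by $\epsilon'$. Let $\varphi$ be the standard normal density. The Hermite polynomials $\mathrm{He}_j$ are orthogonal under $\varphi$, with squared norms $j!$. The density of $\pm X/\sigma+Z$ is
$$\varphi(x)\sum_{j\ge0}\mathbb E(\pm X/\sigma)^j\,\frac{\mathrm{He}_j(x)}{j!}.$$
The two series agree up to order $n$, and $|X/\sigma|\le1$. By the Cauchy–Schwarz inequality,
$$\omega\le\Big(\sum_{j>n}\frac1{j!}\Big)^{1/2}\le(n!)^{-1/2}.$$
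Take the smallest odd $n$ with $n!\ge T^4$. Then $n=O(\log T/\log\log T)$, and Lemma 3 gives
$$\mathbb ER_T^\alpha\ge\frac{\epsilon'\eta^{5/2}T}{100n}-1.\tag{5}$$

### 5.2 The Parametric Term

This is the standard hypercube argument. Take Gaussian noise, $m_t=s_t=0$ and $b=1/2$. Let the contexts cycle through the coordinate vectors. Let $g(z)=\theta^\top z$, with $\theta$ uniform on $\{\pm h\}^d$ and $h=(\sigma/4)\sqrt{d/T}$.

For large $T$ these instances are admissible, and the calculator $-2\theta^\top z$ belongs to $\Pi_{\rm aff}$ and has zero loss. Flipping one coordinate of $\theta$ changes the law of the history by a Kullback–Leibler divergence of at most $\lceil T/d\rceil\,2h^2/\sigma^2\le1/4$. By Pinsker's inequality, the total variation distance is at most $1/2$. As in Lemma 3, each round costs at least $h/2$ on average. So on some instance,
$$\mathbb ER_T^\alpha\ge\sigma\sqrt{dT}/8.\tag{6}$$
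Inequalities (4)–(6) complete the proof of Theorem 2. ∎

### 5.3 The Safety Threshold

**Theorem 3.** *For each $\delta$-safe learner and each statement below, there is an instance with $g=0$ and $m_t=0$ on which the zero calculator has no loss and the statement holds.*

*(a) If $2\epsilon>\Delta$, then $\ \mathbb E\sum_t|y_t|\ge(1-\delta)\min\{2\epsilon-\Delta,\Delta\}\,T$.*

*(b) If $0<\epsilon\le\Delta$, then $\ \mathbb E\sum_t|y_t|\ge(1-\delta)\,\Delta\min\big\{T,\lfloor e^{d\epsilon^2/(16\Delta^2)}\rfloor\big\}$.*

*Both hold even if safety is required only for affine $g$ and Gaussian noise.*

*Proof.* By symmetry, assume $C_1=-\Delta$. The reference instance has $f_t(a)=a/2$ and $s_t=2w$, where $w\in(0,\Delta]$.

Fix a round $t$. Suppose another admissible instance has the same contexts, seeds and response curves, except that $f_t(a)=a/2-w-\Delta$. There $f_t(s_t)=C_1$, so every dose below $s_t$ is unsafe. The law of $a_t$ is the same on both instances. Hence $\mathbb P\{a_t<s_t\}\le\delta$, and round $t$ costs at least $(1-\delta)w$ on the reference instance. It remains to construct the alternatives.

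For (a), take $w=\min\{2\epsilon-\Delta,\Delta\}$ and $\zeta=(w+\Delta)/2\le\epsilon$. Set $g\equiv-\zeta$, $m_t=-\zeta$, and $m_j=\zeta$ for $j\ne t$.

For (b), take $w=\Delta$, and let $T'$ be the minimum in the statement. Following Du et al. (2020), use unit contexts $z_1,\dots,z_{T'}$ with $|z_i^\top z_j|\le\epsilon/(2\Delta)$ for $i\ne j$. They exist by a union bound, since two random normalized sign vectors violate this with probability at most $2e^{-d\epsilon^2/(8\Delta^2)}$. Let all later contexts be zero. For $t\le T'$, set $g(z)=-2\Delta z_t^\top z$, $m_t=0$, and $m_j=-g(z_j)$ for $j\ne t$.

Both alternatives are admissible because $\Delta\le1/4$ and $S\ge1$. ∎

## 6 Concluding Remarks

A safe leveling learner can come within a factor of 2 of the best-tuned calculator at the parametric rate. Every fixed smaller factor costs linear or nearly linear regret, and we determined the dependence on that factor under both noise models. These guarantees are attainable safely when $2\epsilon<\Delta$. When $2\epsilon>\Delta$, no finite factor is attainable with sublinear regret.

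Our results concern a scalar dose with a known direction of effect. The algorithm enumerates its voters, which takes time exponential in $d$ for affine calculators. We leave open the boundary case $2\epsilon=\Delta$, the exact exponent in the additive cost of safety, and the optimal factor for several drugs.

## Appendix A: Proof of Lemma 1

Let $r(y)=\psi(y)/y$ on $(0,1]$. For $n=1$, $r$ is constant. For $n\ge3$, we first show that $r$ is nonincreasing and that
$$\frac{r(u)}{r(D)}\le1-\frac{\min\{1,n^2u^2\}}{49}\qquad(0<2D\le u\le1),\tag{7}$$
$$\frac1{\psi(D)}\le1+\frac2{nD}\qquad(1/n\le D\le1).\tag{8}$$

**Shape of the score.** Put $J=(n-1)/2$ and $x_j=\sin(j\pi/n)$ for $j\in[J]$. Then $2j/n<x_j\le\pi j/n$. The even polynomial $W$ has degree $2J$ and zeros $\pm x_j$, and $W(0)=1$. So
$$W(x)=\prod_{j=1}^J\Big(1-\frac{x^2}{x_j^2}\Big).\tag{9}$$
Its definition also gives $|W(x)|\le\min\{1,1/(nx)\}$ on $(0,1]$.

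Let $I(u)=\int_0^uW^2$. For $0\le x\le1/n$, (9) gives
$$W(x)^2\ge1-2x^2\sum_jx_j^{-2}\ge1-n^2x^2.$$
Hence $I(1/n)\ge2/(3n)$. Together with $I(1)-I(D)\le1/(n^2D)$, this proves (8).

Next consider
$$\chi(u)=-u(\log r)'(u)=1-\frac{uW(u)^2}{I(u)}.$$
If $u\ge2/n$, then $uW(u)^2\le1/(2n)$, so $\chi(u)\ge1/4$.

If $u<2/n$, put $w=u^2/x_1^2\in[n^2u^2/\pi^2,1)$. For $x\in[0,1]$, comparing the factors in (9) gives
$$\frac{W(ux)^2}{W(u)^2}\ge\Big(\frac{1-x^2w}{1-w}\Big)^2\ge1+2(1-x^2)w.$$
Integrating over $x$ gives $I(u)\ge uW(u)^2(1+4w/3)$. Hence $\chi(u)\ge4w/7\ge n^2u^2/18$.

In both cases $\chi(u)\ge\min\{1,n^2u^2\}/18$, so $r$ is nonincreasing. With $\mu=\min\{1,n^2u^2\}$ and $D\le u/2$,
$$\log\frac{r(D)}{r(u)}\ge\int_{u/2}^u\frac{\chi(x)}x\,dx\ge\frac{\mu}{18}\int_{u/2}^u\frac{x}{u^2}\,dx=\frac\mu{48}.$$
Since $e^{-\mu/48}\le48/(48+\mu)\le1-\mu/49$, (7) follows.

**Shape of the vote.** For every $n$ we now have $r\ge r(1)=1$, that is, $\psi(y)\ge y$ on $[0,1]$. On $(0,1]$, the function $\phi(D)=(1-\tau/D)_+/r(D)$ is nondecreasing and at most 1. It is continuous, and on $(\tau,1)$ it satisfies $0\le\phi'(D)\le1/\psi(D)\le1/\tau$.

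**Inequality (1).** By symmetry, assume $D\ge0$. Replacing $D>1$ by 1 increases the left side and does not change the right side. If $D\le\tau$, then $\phi(D)=0$ and the left side is at most $D\le\tau$. So assume $\tau<D\le1$.

If $y\ge0$, the left side is at most $\min\{y,D\}$. The monotonicity of $\psi$ and $r$ gives $\psi(y)/\psi(D)\ge\min\{y/D,1\}$. Hence $\psi(y)\phi(D)\ge\min\{y,D\}-\tau$, which proves (1).

If $y=-u<0$, the left side is at most $-(1-\eta)u-D$. It suffices to prove
$$\psi(u)\phi(D)\le(1-\eta)u+D.\tag{10}$$
For $u\le D$, the left side of (10) is at most $D$. For $u>D$, write
$$\psi(u)\phi(D)=u\Big(1-\frac\tau D\Big)\frac{r(u)}{r(D)}.$$
The last two factors lie in $[0,1]$, so (10) holds if $D\ge\eta u$ or $\tau\ge\eta D$. The remaining case is
$$\tau<\eta D<\eta^2u.$$

- If $n=1$, this cannot occur, because $\tau\ge\eta^2$ and $u\le1$.
- If $n\ge3$ and $\eta\le1/49$, then $D\le u/2$ and $n^2u^2>n^2\tau^2/\eta^4\ge49\eta$. By (7), $r(u)/r(D)\le1-\eta$.
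- If $n\ge3$ and $\eta>1/49$, then $D>\tau\ge2/n$. By (8), $\psi(u)\phi(D)\le(D-\tau)(1+\tau/D)\le D$.

So (10) holds in every case. ∎

## Appendix B: Proof of Lemma 2

We first show $\mathbb E_t\Psi(o_t)=\psi(y_t)$. For $n=1$, this holds because the noise is centered. Under Gaussian noise, $\xi_t+\mathrm i\sigma Z$ is rotation invariant in $\mathbb C$, so all its positive integer powers have mean zero. Expanding $\psi$ around $y_t$ gives the identity.

Bernstein's growth lemma (DeVore and Lorentz, 1993, Chapter 4) concerns a polynomial of degree $k$ that is bounded by 1 on $[-1,1]$. It states that its modulus at $w\in\mathbb C$ is at most $\max_\pm|w\pm\sqrt{w^2-1}|^k$. In particular, $|\psi(w)|\le(1+2|w|)^k$.

Assumption 1 and the inequality $|x|^p\le(\sigma\sqrt p/e)^pe^{\sqrt p|x|/\sigma}$ give $(\mathbb E_t|\xi_t|^p)^{1/p}\le\sigma\sqrt p$ for $p\ge2$. The same bound holds for $\sigma Z$. By the inequalities of Jensen and Minkowski, for $q\ge2$,
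$$\big(\mathbb E_t|\Psi(o_t)|^q\big)^{1/q}\le\Big(\mathbb E_t\big(3+2|\xi_t|+2\sigma|Z|\big)^{qk}\Big)^{1/q}\le V_q.$$

Taking $q=2$ gives the second moment bound. Taking $q=2\log(VT/\gamma)\ge2$ shows that $|\Psi(o_t)|>H$ has conditional probability at most $e^{-q}$. By the Cauchy–Schwarz inequality, clipping changes the mean by at most $Ve^{-q/2}=\gamma/T$. ∎

## Appendix C: Proof of Lemma 4

Keep $W$ and $x_1,\dots,x_J$ from Appendix A, and set
$$x_0=\frac{\sqrt\eta}{4n},\qquad h=\frac{\eta x_0}5.$$
Even polynomials of degree at most $2J$ are determined by their values at $x_0,\dots,x_J$. Let $\ell_0,\dots,\ell_J$ be the corresponding Lagrange basis. For $j\ge1$,
$$\ell_j(x)=\frac{x^2-x_0^2}{x_j^2-x_0^2}\cdot\frac{2x_jW(x)}{(x^2-x_j^2)W'(x_j)}.$$
We have $|W(h)|\le1$ and $h\le x_0\le x_j/8$. Also $|W'(x_j)|=1/\big(x_j\sqrt{1-x_j^2}\big)\ge1/x_j$. Therefore
$$|\ell_j(h)|\le\frac{3x_0^2}{x_j^2}\le\frac{3\eta}{64j^2},\qquad\text{so}\qquad\sum_{j\ge1}|\ell_j(h)|\le\frac\eta8.$$
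Since $\sum_{j\ge0}\ell_j(h)=1$, it follows that $\sum_{j\ge0}|\ell_j(h)|\le1+\eta/4$.

Put $c_j=h\ell_j(h)/x_j$ for $0\le j\le J$. If $p$ is an odd polynomial of degree at most $n$, interpolating $p(x)/x$ gives $p(h)=\sum_jc_jp(x_j)$. Let $\mu$ be the measure with mass 1 at $h$ and mass $|c_j|$ at $-\mathrm{sgn}(c_j)x_j$ for each $j$. Then $\int p\,d\mu=0$ for every such $p$.

The masses satisfy
$$P_1:=\sum_j|c_j|x_j\le\Big(1+\frac\eta4\Big)h,\qquad P_0:=\sum_j|c_j|\le\frac{P_1}{x_0}\le\frac\eta4.$$
Moreover, $\int|x|\,d\mu=h+P_1$ and $\int|x-h|\,d\mu\le P_1+P_0h$. Hence
$$\int\big(|x|-\alpha|x-h|\big)\,d\mu\ge h-(1-\eta)P_1-2P_0h\ge\frac{\eta h}4.$$
The total mass of $\mu$ is at most $5/4$. Let $X$ have the normalized law. Then
$$\mathbb E|X|-\alpha\mathbb E|X-h|\ge\frac{\eta h}5=\frac{\eta^{5/2}}{100n}.\qquad∎$$
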